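# SECOND-ORDER REGRET WITHOUT A MEAN MODEL: FOURTH-ORDER BOUNDS FOR CONTEXTUAL BANDITS FROM THE SECOND-MOMENT CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-level regression algorithm UCB-MLR assumes two realizable classes, $\mathcal F$ for the mean reward and $\mathcal G$ for the mean squared reward. It uses $\mathcal G$ only to estimate variances. We ask what happens if $\mathcal G$ is kept and $\mathcal F$ is dropped. When second moments are bounded away from zero, $\mathcal G$ alone gives second-order regret against any finite policy class, although such bounds are impossible in the usual agnostic setting. The log-size of the policy class multiplies only the *fourth* moments of the noise, and this term is nearly optimal. Among smooth increasing statistics of the reward, exactly the convex ones have this effect.

When both classes are given, we determine the minimax regret up to logarithmic factors and additive terms. For noise of magnitude $\sigma$ and a long horizon $T$, it is

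$$\sigma\sqrt{d_{\mathcal F}\min\{\log N_{\mathcal F},\log N_{\mathcal G}\}\,T}+\sigma^2\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,T},$$

where $d$ denotes Eluder dimension and $N$ covering number. Thus $\mathcal G$ can lend its covering number to the leading term, but in general not its Eluder dimension.

## 1 INTRODUCTION

A second-order regret bound replaces the number of rounds by the total reward variance $\Lambda$. Existing bounds of this kind for contextual bandits start from a correct model of the mean (Zhao et al., 2023; Jia et al., 2024; Pacchiano, 2025). Some structure is necessary: competing with an arbitrary policy class can cost $\sqrt T$ even with two actions and no noise (Jia et al., 2024).

The paper *Multi-Level Regression for Nonlinear Contextual Bandits and RL* (henceforth MLR) adds a class $\mathcal G$ containing $g_*(x)=\mathbb E[y^2\mid x]$. There $\mathcal G$ serves to sort the data by variance, and its complexity appears only as a cost.

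Yet the second moment can be much easier to model than the mean. Take the distance reward $y=\|x-W\|/2$, where $x$ and a random point $W$ lie in the unit ball of $\mathbb R^n$. Whatever the law of $W$,

$$g_*(x)=\tfrac14\big(\|x\|^2-2\langle x,\mathbb EW\rangle+\mathbb E\|W\|^2\big)$$

has $n+1$ parameters, whereas the mean depends on the whole law. Likewise, an amplitude $\|Mx\|$ with $M$ a random matrix always has a quadratic second moment. This leads to our question:

*Is a model of the second moment enough for second-order regret, and how much is it worth when a model of the mean is also available?*

Table 1: Regret for rewards in $[0,1]$, omitting logarithmic factors. Here $L_{\mathcal H}$ is the log-covering number of $\mathcal H$ and $L_{\min}=\min\{L_{\mathcal F},L_{\mathcal G}\}$. The sums $\Gamma\le\Lambda$ and $\Gamma_{\rm all}$ collect fourth central moments over played and available actions, respectively. The last two rows take $g_*$ bounded below by a constant.

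| Algorithm | Realizable | Regret bound |
|---|---|---|
| EXP4, $A$ actions (Auer et al., 2002) | nothing | $\sqrt{AT\log\lvert\Pi\rvert}$ |
| Jia et al. (2024); Pacchiano (2025) | mean | $d_{\mathcal F}\sqrt{L_{\mathcal F}\Lambda}+d_{\mathcal F}L_{\mathcal F}$ |
| UCB-MLR | both moments | $\sqrt{d_{\mathcal F}L_{\mathcal F}\Lambda}+d_{\mathcal F}L_{\mathcal F}+\sqrt{d_{\mathcal F}L_{\mathcal F}d_{\mathcal G}L_{\mathcal G}}$ |
| Theorem 4.2 | second moment | $\sqrt{d_{\mathcal G}L_{\mathcal G}\Lambda}+d_{\mathcal G}L_{\mathcal G}+\sqrt{\Gamma_{\rm all}\log\lvert\Pi\rvert}$ |
| Theorem 5.2 | both moments | $\sqrt{d_{\mathcal F}(L_{\min}\Lambda+L_{\mathcal F}\Gamma)}+d_{\mathcal F}L_{\mathcal F}$ |

Our results are as follows.

- **No mean model is needed.** TANGENT-EXP4 competes with any finite policy class $\Pi$, even when the means change adversarially (Theorem 4.2). For noise of magnitude $\sigma$, the policy class costs $\sigma^2\sqrt{AT\log|\Pi|}$, which is nearly optimal (Theorem 4.3).
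- **Convexity is the exact requirement.** For smooth increasing $\psi$, knowing $\mathbb E\psi(y)$ gives the same policy term if $\psi$ is convex. Otherwise regret can be linear in the total variance (Theorem 4.4).
- **With both models, the rate of UCB-MLR can be beaten.** Our bound is never worse than theirs, up to logarithms. It is polynomially smaller when $\mathcal G$ is the smaller class and the noise is small (Theorem 5.2). A lower bound matches both square-root terms (Theorem 5.3).

These results are statistical. Our confidence sets for general classes come from solving a large finite game, and we do not claim oracle efficiency.

**Notations** We write $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithmic factors.

## 2 RELATED WORK

**Second-Order Regret with a Mean Model** For linear means in dimension $n$, Zhao et al. (2023) obtain $\widetilde O(n\sqrt\Lambda+n)$. For general classes, Jia et al. (2024), Pacchiano (2025) and Ye et al. (2025) pay a full factor $d_{\mathcal F}$ when variances are unknown. Wang et al. (2024) obtain square-root dependence on the dimension from a model of the reward distribution, and MLR obtains it from a model of the second moment. In all these bounds, the entropy of a class that determines the mean multiplies $\Lambda$.

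**Agnostic Bandits and Reward Predictors** Small-loss bounds hold for arbitrary policy classes (Allen-Zhu et al., 2018). Given a predictor with total squared error $\mathcal E$, however, the optimal regret is of order $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$ (Wei et al., 2020). Treating $\sqrt{g_*}$ as a generic predictor would therefore leave a power of $T$. The block constructions in Appendix C adapt those of Wei et al. and Jia et al.

**Control Variates** It is classical that moment information improves the estimation of a mean (Qin & Lawless, 1994). Verma & Hanawal (2021) and Verma et al. (2023) use auxiliary feedback as a control variate in multi-armed and parametric bandits. Our control variate is the squared reward itself. Its residual has a fixed sign, which is what permits agnostic learning.

**Techniques** We use EXP4 (Auer et al., 2002), optimistic updates (Rakhlin & Sridharan, 2013) and the learning-rate rule of de Rooij et al. (2014). The confidence sets combine minimax duality (Abernethy et al., 2009; Lattimore & Szepesvári, 2019) with likelihood and Hellinger arguments (Zhang, 2006; Wang et al., 2024). Widths are summed by the counting argument of Russo & Van Roy (2013).

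## 3 PRELIMINARIES

There are $T\ge3$ rounds. In round $t$, the environment reveals a finite set $\mathcal X_t\subseteq\mathcal X$ and privately fixes a reward law on $[0,1]$ for each $x\in\mathcal X_t$. Both choices may depend on the past. The learner plays $x_t\in\mathcal X_t$ and observes a draw $y_t$ from its law.

Let $f_t(x)$, $\sigma_t^2(x)$ and $\kappa_t(x)$ be the mean, variance and fourth central moment of the law at $x$. Define

$$\Lambda=\sum_t\sigma_t^2(x_t),\qquad \Gamma=\sum_t\kappa_t(x_t),\qquad \Gamma_{\rm all}=\sum_t\sum_{x\in\mathcal X_t}\kappa_t(x).$$

The learner knows none of these quantities. We always have $\sigma_t^4\le\kappa_t\le\sigma_t^2$.

**Assumption 3.1** (Second moment). The law at $x$ has second moment $g_*(x)$, where $g_*$ belongs to a known class $\mathcal G$. Moreover $g_*\ge\rho^2$ for a known *floor* $\rho\in(0,1]$.

**Assumption 3.2** (Mean; used only in Section 5). There is $f_*$ in a known class $\mathcal F$ with $f_t=f_*$ for all $t$.

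The floor is our only addition to the assumptions of MLR. In the distance example it holds whenever $\mathbb E\|W-\mathbb EW\|^2\ge4\rho^2$.

**Definition 3.3** (Russo & Van Roy, 2013). A sequence $x_1,\dots,x_n$ is *$\epsilon$-independent* for $\mathcal H$ if each $t$ has witnesses $h,h'\in\mathcal H$ with

$$\sum_{s<t}(h-h')^2(x_s)\le\epsilon^2<(h-h')^2(x_t).$$

The Eluder dimension $d_{\mathcal H}$ is the greatest length of such a sequence over $\epsilon\ge1/T$, taken to be at least one.

The classes $\mathcal F$ and $\mathcal G$ take values in $[0,1]$. Let $N_{\mathcal H}$ be the least size of a subset of $\mathcal H$ that covers it within $1/T$ in supremum norm. At confidence level $\delta$, put

$$L_{\mathcal H}=\log(TN_{\mathcal H}/\delta),\qquad \mathcal B_{\mathcal H}=\sqrt{d_{\mathcal H}L_{\mathcal H}\Lambda}+d_{\mathcal H}L_{\mathcal H}.$$

Sets $\mathcal H_t\subseteq\mathcal H$ are *valid* if each contains a function within $1/T$ of the true $h_*$. Their *total width* is

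$$W_{\mathcal H}=\sum_t\max_{h\in\mathcal H_t}|h(x_t)-h_*(x_t)|.$$

Finally, $g_*=f_t^2+\sigma_t^2$ gives $0\le\sqrt{g_*}-f_t\le\sigma_t$. Hence

$$\mathbb E(y-c)^4\le8\kappa_t+8\sigma_t^4\le16\kappa_t\qquad\text{for every }c\in[f_t,\sqrt{g_*}].\tag{3.1}$$

## 4 LEARNING FROM THE SECOND MOMENT ALONE

In this section $\mathcal X_t=\{z_t\}\times[A]$ for a context $z_t$. Let $\Pi$ be a finite class of at least two maps from contexts to $[A]$, and set

$$\mathrm{Regret}(\pi)=\sum_t\big(f_t(z_t,\pi(z_t))-f_t(x_t)\big).$$

### 4.1 ALGORITHM DESCRIPTION

**Tangent Decomposition** For any $c>0$ and any reward with mean $f$ and second moment $g$,

$$c-\mathbb E\,\frac{(y-c)^2}{2c}=f+\frac{c^2-g}{2c}.\tag{4.1}$$

At $c=\sqrt g$, the mean equals a known offset minus the expectation of an observable loss. This loss is nonnegative, so importance weighting needs no forced exploration. It is also quadratic in the noise, so its second moment is of fourth order. When $g$ is unknown, any $c\ge\sqrt g$ makes the left side optimistic.

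**Confidence Sets** Such a $c$ is supplied by the following lemma.

**Lemma 4.1.** Under Assumption 3.1, there is a randomized procedure that announces a nonempty finite set $\mathcal G_t\subseteq\mathcal G$ before each round and has the following guarantee. However the points $x_t$ are chosen from the past data and announcements, with probability at least $1-\delta$ the sets are valid and $W_{\mathcal G}\lesssim\mathcal B_{\mathcal G}\log T$.

*Proof.* See Appendix A. □

---

**Algorithm 1** TANGENT-EXP4

**Require:** $\Pi$, $\rho$, and the procedure of Lemma 4.1 with $\delta=1/T$.

Set $R_0(\pi)=0$ and $Z_0=1/\rho$. For $t=1,\dots,T$:

1. Observe $z_t$. Let $c_t(a)$ be the square root of $\max_{g\in\mathcal G_t}g(z_t,a)+1/T$, clipped to $[\rho,1]$.
2. Set $\eta_t=\log|\Pi|/Z_{t-1}$ and $q_t(\pi)\propto\exp\big(\eta_t[R_{t-1}(\pi)+c_t(\pi(z_t))]\big)$.
3. Draw $a_t$ from $p_t(a)=q_t\{\pi:\pi(z_t)=a\}$ and observe $y_t$.
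4. Set $\ell_t=(y_t-c_t(a_t))^2/(2c_t(a_t))$.
5. Set $R_t(\pi)=R_{t-1}(\pi)+c_t(\pi(z_t))-\ell_t\mathbf 1\{\pi(z_t)=a_t\}/p_t(a_t)$.
6. Set $Z_t=Z_{t-1}+\min\{\ell_t,\ \eta_t\ell_t^2/(2p_t(a_t))\}$.

---

### 4.2 REGRET BOUND

**Theorem 4.2.** Under Assumption 3.1, Algorithm 1 satisfies, for every $\pi\in\Pi$,

$$\mathbb E\,\mathrm{Regret}(\pi)\lesssim\frac1\rho\Big(\sqrt{\log|\Pi|\,\mathbb E\Gamma_{\rm all}}+\big(\sqrt{d_{\mathcal G}L_{\mathcal G}\,\mathbb E\Lambda}+d_{\mathcal G}L_{\mathcal G}\big)\log T\Big).$$

If $g_*$ is known, the bound is $O\big(\rho^{-1}(1+\sqrt{\log|\Pi|\,\mathbb E\Gamma_{\rm all}})\big)$.

*Proof.* See Appendix B. □

If the mean happens to lie in a finite class $\mathcal F$, its greedy policies can serve as $\Pi$. The regret to the best action then has no dependence on $d_{\mathcal F}$ at all.

**Theorem 4.3.**

(a) Let $M\ge A\ge2$, $m=\lfloor\log M/\log A\rfloor$, $T\ge Am$ and $\sigma\le1/4$. There is a problem with $|\Pi|\le M$, a known constant $g_*\ge1/4$, and $\Gamma_{\rm all}\le4AT\sigma^4$, on which every learner has worst-case expected regret at least $\sigma^2\sqrt{ATm}/120$.

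(b) Remove the floor, and let $T=n^3$ with $n\ge4$. There is a problem with $A=|\mathcal G|=2$ and $|\Pi|=n+1$ on which every learner has one of the following:

- expected regret at least $\sqrt n/16$ in a noiseless environment;
- expected regret at least $3n^{3/2}/8$ in an environment with $\sum_t\sum_x\sigma_t^2(x)\le n^2$.

*Proof.* See Appendix C. □

By (a), the policy term is optimal up to $\sqrt{\log A}$. By (b), some dependence on the floor is unavoidable.

The next result identifies the property of $y^2$ that matters.

**Theorem 4.4.** Let $\psi\in C^2[0,1]$ with $\psi'>0$. In place of Assumption 3.1, suppose the learner is told $\mathbb E\psi(y)$ for every available action.

(a) If $\psi$ is convex, some learner has $\mathbb E\,\mathrm{Regret}(\pi)\le C_\psi\big(1+\sqrt{\log|\Pi|\,\mathbb E\Gamma_{\rm all}}\big)$ for all $\pi\in\Pi$.

(b) If $\psi$ is not convex, then for every $T=n^2$ there is a problem with $A=2$, $|\Pi|=n+1$ and $\sum_t\sum_x\sigma_t^2(x)\le n$ on which every learner has worst-case expected regret at least $c_\psi n$.

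The constants $C_\psi,c_\psi>0$ depend only on $\psi$.

*Proof.* See Appendix C. □

For example, knowing $\mathbb Ee^y$ gives second-order regret, while knowing $\mathbb E\log(1+y)$ does not.

### 4.3 PROOF SKETCH

By (4.1), the regret is at most the regret on the optimistic surrogate plus the widths of the played actions.

The usual EXP4 analysis charges the squared loss of *every* action. That charge is too large here, because a rarely played action may keep a wide confidence interval throughout. We therefore split the loss into a noise part and a width part. The quadratic branch of the minimum in Step 6 pays for the noise and gives $\Gamma_{\rm all}$. The linear branch pays for the width, and does so only when the action is played.

## 5 LEARNING FROM BOTH MOMENTS

Decision sets may now have any size, and regret is measured against the best action:

$$\mathrm{Regret}(T)=\sum_t\Big(\max_{x\in\mathcal X_t}f_*(x)-f_*(x_t)\Big).$$

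### 5.1 ALGORITHM DESCRIPTION

A candidate pair $(f,g)$ predicts the value $g-2cf+c^2$ for $\mathbb E(y-c)^2$. When $c$ is near $f_*$, this prediction can be checked with fourth-order noise. The error of a surviving $f$ is therefore tied to the error of a surviving $g$, and the latter is controlled by $L_{\mathcal G}$ alone.

Let $L_+=L_{\mathcal F}+L_{\mathcal G}$. Let $d_\times$ be the supremum, over $f_0\in\mathcal F$, of the Eluder dimension of $\{g-2\max(\rho,f_0)f:f\in\mathcal F,\ g\in\mathcal G\}$. Define

$$\mathcal R=\sqrt{d_{\mathcal F}(L_{\min}\Lambda+L_{\mathcal F}\Gamma)}+d_{\mathcal F}L_{\mathcal F},\qquad \mathcal R_\times=\mathcal B_{\mathcal G}+\sqrt{d_\times L_+\Gamma}+d_\times L_+.$$

**Lemma 5.1.** Under Assumptions 3.1 and 3.2, a procedure as in Lemma 4.1 announces sets $\mathcal F_t$ and $\mathcal G_t$ that, with probability at least $1-\delta$, are valid and satisfy

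$$W_{\mathcal F}\lesssim\mathcal B_{\mathcal F}\log T,\qquad W_{\mathcal G}\lesssim\mathcal B_{\mathcal G}\log T,\qquad W_{\mathcal F}\lesssim\rho^{-1}\min\{\mathcal R,\mathcal R_\times\}\log T.$$

Only the last inequality requires $g_*\ge\rho^2$.

*Proof.* See Appendix A. □

The algorithm plays a maximizer over $\mathcal X_t$ of

$$U_t(x)=\min\Big\{\max_{f\in\mathcal F_t}f(x)+\tfrac1T,\ \sqrt{\max_{g\in\mathcal G_t}g(x)+\tfrac1T}\Big\}.\tag{5.1}$$

### 5.2 REGRET BOUND

**Theorem 5.2.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, rule (5.1) satisfies

$$\mathrm{Regret}(T)\lesssim\frac{\log T}{\rho}\min\{\mathcal R,\ \mathcal R_\times,\ \Lambda+d_{\mathcal G}L_{\mathcal G}\}.$$

It also satisfies $\mathrm{Regret}(T)\lesssim\mathcal B_{\mathcal F}\log T$, even if the floor condition fails.

*Proof.* See Appendix B. □

The last statement shows that the guarantee is never worse than that of UCB-MLR, up to logarithms.

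Consider linear classes of dimensions $n_{\mathcal G}\le n_{\mathcal F}$, with polynomially bounded norms. The classes defining $d_\times$ are then linear of dimension at most $2n_{\mathcal F}$. So $\mathcal R_\times$ gives, for constant $\rho$,

$$\mathrm{Regret}(T)=\widetilde O\big(n_{\mathcal G}\sqrt\Lambda+n_{\mathcal F}\sqrt\Gamma+n_{\mathcal F}^2\big).$$

Here the mean class has left the variance term entirely. For nonlinear classes this is impossible.

**Theorem 5.3.** Let $\sigma\le1/4$, $4\log T\le L_1\le d\le T$ and $L_2\ge4\log T$. There are finite classes on a fixed action set with

$$\log|\mathcal F|\le L_1,\quad d_{\mathcal F}\lesssim d\log T,\qquad\log|\mathcal G|\le L_2,\quad d_{\mathcal G}\lesssim L_2\log T,$$

such that every learner, in some realizable environment with rewards in $[\frac12-\sigma,\frac12+\sigma]$, has

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac1{64}\min\Big\{\sigma^2T,\ \sigma\sqrt{d\min(L_1,L_2)T}+\sigma^2\sqrt{dL_1T}\Big\}.$$

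*Proof.* See Appendix D. □

These environments have $\Lambda\le\sigma^2T$, $\Gamma\le4\sigma^4T$ and $\rho=1/4$. Theorems 5.2 and 5.3 thus agree up to logarithmic factors and the additive terms $d_{\mathcal F}L_{\mathcal F}$ and $d_{\mathcal G}L_{\mathcal G}$.

In particular, minimax regret is *linear* in $\Lambda$ on the range $d_{\mathcal G}L_{\mathcal G}\ll\Lambda\ll d_{\mathcal F}L_{\min}$. Beyond that range, $d_{\mathcal F}$ must multiply the variance even when $d_{\mathcal G}$ is polylogarithmic.

## 6 CONCLUSION

The second-moment class of MLR does more than supply variances. On its own it gives second-order regret against arbitrary finite policy classes. Together with a larger mean class, it moves the entropy of that class from the variance term to a fourth-moment term. We leave open an oracle-efficient construction of the confidence sets and the sharp dependence on the floor $\rho$.

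## A PROOF OF LEMMAS 4.1 AND 5.1

We prove Lemma 5.1. For Lemma 4.1, delete every reference to $f$ and keep only the view $g$ below. Put $\delta'=\delta/12$.

**A Finite Game** Replace $\mathcal F$ and $\mathcal G$ by their covers. Partition $\mathcal X$ into finitely many cells on which every cover function varies by at most $1/T$, and pick a representative of each cell.

An adversary first chooses a pair $(f_*,g_*)$ from the covers. In each round:

1. The learner announces nonempty subsets $\mathcal F_t,\mathcal G_t$ of the covers.
2. The adversary chooses a representative $x_t$ and a law on $\{0,1/T,\dots,1\}$ whose first two moments are within $4/T$ of $f_*(x_t)$ and $g_*(x_t)$.
3. The learner sees $x_t$ and a draw $y_t$ from that law.

Pairs that admit no legal move are excluded. Put $c_*=\max(\rho,f_*)$ and

$$\widehat\Lambda=\sum_t\big[(y_t-f_*(x_t))^2+(y_t^2-g_*(x_t))^2\big],\qquad\widehat\Gamma=\sum_t(y_t-c_*(x_t))^4.$$

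The learner *wins* if its sets always contain $f_*$ and $g_*$ and, for a sufficiently large absolute constant $C$,

$$W_{\mathcal H}\le C\log T\,\Big(\sqrt{d_{\mathcal H}L_{\mathcal H}\widehat\Lambda}+d_{\mathcal H}L_{\mathcal H}\Big)\quad\text{for }\mathcal H=\mathcal F,\mathcal G,\tag{A.1}$$

$$\rho W_{\mathcal F}\le C\log T\,\Big(\sqrt{d_{\mathcal F}(L_{\mathcal G}\widehat\Lambda+L_+\widehat\Gamma)}+d_{\mathcal F}L_+\Big),\tag{A.2}$$

$$\rho W_{\mathcal F}\le W_{\mathcal G}+C\log T\,\Big(\sqrt{d_\times L_+\widehat\Gamma}+d_\times L_+\Big).\tag{A.3}$$

The legal laws at each point form a polytope. Every adversary is therefore a mixture of finitely many pure strategies, each of which picks a point and a vertex at every history. The learner also has finitely many pure strategies.

By von Neumann's theorem, it suffices to win with probability $1-9\delta'$ against each *known* mixed adversary. A single randomized learner then does so against all adversaries.

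**Responding to a Known Adversary** Consider three *views* of a hypothesis: $\theta=f$, $\theta=g$ and $\theta=(f,g)$. Fix a view, and let $N$ be its number of possible values.

Let $P_s^\theta$ be the law of $y_s$ given $\theta_*=\theta$, the history and $x_s$. The history includes the announcements, so this law depends only on the adversary. It is a mixture of legal laws, so the moments specified by $\theta$ are correct to within $4/T$.

Define the likelihood $\mathcal L_t(\theta)=\prod_{s<t}P_s^\theta(y_s)$, set to zero once the history is impossible under $\theta$. *Retain* $\theta$ at time $t$ if

$$\mathcal L_t(\theta)\ge(\delta'/N)\max_{\theta'}\mathcal L_t(\theta').$$

Let $\mathcal C_t$ be the set of pairs retained in all three views. The learner announces its two projections, or the full covers if $\mathcal C_t$ is empty.

Write $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Conditionally on $\theta_*$, both

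$$\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_*)}}\,\exp\Big(\frac12\sum_{s<t}\mathsf H^2(P_s^\theta,P_s^{\theta_*})\Big)$$

are nonnegative supermartingales. For the second, use $\sum\sqrt{PQ}=1-\mathsf H^2/2$.

By Ville's inequality, with probability $1-2\delta'$ both stay below $N/\delta'$ for all $\theta$ and $t$. Then $\theta_*$ is always retained, and every retained $\theta$ satisfies

$$\sum_{s<t}\mathsf H^2(P_s^\theta,P_s^{\theta_*})\le3\log(N/\delta').\tag{A.4}$$

Attach a $[0,1]$-valued statistic and a center to each view:

| View | Statistic | Center | Predicted change in its mean |
|---|---|---|---|
| $f$ | $y$ | $f_*(x_s)$ | $\Delta_f=f-f_*$ |
| $g$ | $y^2$ | $g_*(x_s)$ | $\Delta_g=g-g_*$ |
| $(f,g)$ | $(y-c_*(x_s))^2$ | $0$ | $D=\Delta_g-2c_*\Delta_f$ |

Let $v_s^f,v_s^g,v_s^+$ be the mean squared distance from statistic to center under the corresponding $P_s^{\theta_*}$. Apply Lemma E.1 in the filtration of each view. With probability $1-3\delta'$,

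$$\sum_s(v_s^f+v_s^g)\le2\widehat\Lambda+4\log\tfrac1{\delta'},\qquad\sum_sv_s^+\le2\widehat\Gamma+2\log\tfrac1{\delta'}.\tag{A.5}$$

The actual change in the mean of each statistic is within $24/T$ of the predicted change. Let $\phi_{a,b}$ be as in Appendix E. Combining (A.4), Lemma E.2, (E.1) and $\phi_{v,1}(u)\le|u|$, every $(f,g)\in\mathcal C_t$ satisfies

$$\sum_{s<t}\phi_{v_s^f,1}(\Delta_f(x_s))\le\beta_f,\quad\sum_{s<t}\phi_{v_s^g,1}(\Delta_g(x_s))\le\beta_g,\quad\sum_{s<t}\phi_{v_s^+,1}(D(x_s))\le\beta_+.\tag{A.6}$$

Here $(\beta_f,\beta_g,\beta_+)=C_0(L_{\mathcal F},L_{\mathcal G},L_+)$ for an absolute constant $C_0$.

We now verify the three winning conditions. In each round we use a pair in $\mathcal C_t$ that attains the relevant width, and we bound the resulting variance sums by (A.5).

*Condition (A.1).* Apply Lemma E.3 with $a_s=\beta_fv_s^f$ and $b=\beta_f$. The argument for $g$ is the same.

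*Condition (A.2).* Put $a_s=\beta_gv_s^g+\beta_+v_s^+$ and $b=\beta_+$. Since $2\rho|\Delta_f|\le|\Delta_g|+|D|$, (A.6) and (E.1) give

$$\sum_{s<t}\phi_{a_s/\rho^2,\,2b/\rho}(\Delta_f(x_s))=\frac14\sum_{s<t}\phi_{a_s,b}(2\rho\Delta_f(x_s))\le1.$$

Apply Lemma E.3 to $\mathcal F$.

*Condition (A.3).* Sum $2\rho|\Delta_f|\le|\Delta_g|+|D|$ at the played points. Bound the sum of $|D|$ by applying Lemma E.3 to the class $\{g-2c_*f\}$, with $a_s=\beta_+v_s^+$ and $b=\beta_+$.

The total failure probability is at most $9\delta'$, as required.

**Returning to the Original Problem** Feed the minimax learner the representative of each $x_t$, and the reward rounded down to a multiple of $1/T$. Take the cover elements nearest the truth as the adversary's pair. These replacements create moment errors of at most $4/T$.

The rest of the interaction depends on the procedure's random seed only through its announcements. Conditioning on the rounded history alone mixes legal laws. The interaction is therefore a legal adversary.

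Passing back to the original points changes each total width by at most $3$. Also $\mathrm{Var}(y^2)\le4\mathrm{Var}(y)$, because squaring is 2-Lipschitz on $[0,1]$. Together with (3.1) and Lemma E.1, this gives, with probability $1-3\delta'$,

$$\widehat\Lambda\lesssim\Lambda+\log(1/\delta'),\qquad\widehat\Gamma\lesssim\Gamma+\log(1/\delta').$$

The floor is used only for the second bound, where it ensures $\max(\rho,f_*)\le\sqrt{g_*}$ for the true functions.

Now (A.1) gives the bounds $\mathcal B_{\mathcal F}$ and $\mathcal B_{\mathcal G}$, and (A.3) gives $\mathcal R_\times$. For $\mathcal R$, use (A.1) when $L_{\mathcal F}\le L_{\mathcal G}$. Otherwise use (A.2) with $L_+\le2L_{\mathcal F}$. □

## B PROOFS OF THEOREMS 4.2 AND 5.2

**Lemma B.1.** Run Steps 2, 3, 5 and 6 of Algorithm 1 with any offsets $c_t$ and any losses $\ell_t\in[0,Z_0]$. Suppose $\ell_t\le\ell_t'+\ell_t''$ with $\ell_t',\ell_t''\ge0$. Then, for every $\pi$,

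$$R_T(\pi)-\sum_t\big(\langle p_t,c_t\rangle-\ell_t\big)\le2Z_0+12\sum_t\ell_t''+5\sqrt{\log|\Pi|\sum_t\frac{(\ell_t')^2}{p_t(a_t)}}.$$

*Proof.* Let $\Phi_t(\eta)=\eta^{-1}\log\big(|\Pi|^{-1}\sum_\pi e^{\eta R_t(\pi)}\big)$. Abbreviate $\eta=\eta_t$, $p=p_t(a_t)$ and $u=\eta\ell_t/p$. The definition of $q_t$ gives

$$\Phi_t(\eta)-\Phi_{t-1}(\eta)=\frac1\eta\log\big(1+p(e^{-u}-1)\big)-\frac1\eta\log\sum_ap_t(a)e^{-\eta c_t(a)}.$$

Bound the first term using $e^{-u}-1+u\le\min\{u,u^2/2\}$, and the second by Jensen's inequality. This yields

$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le\langle p_t,c_t\rangle-\ell_t+Z_t-Z_{t-1}.$$

The function $\Phi_t$ is nondecreasing in $\eta$, and $\eta_t$ is nonincreasing, so these bounds telescope. Also $R_T(\pi)\le\Phi_T(\eta_T)+Z_{T-1}$. The left side of the lemma is thus at most $2Z_T$.

Considering which of $\ell_t',\ell_t''$ is larger gives

$$Z_t-Z_{t-1}\le2\ell_t''+2\eta_t(\ell_t')^2/p.$$

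Since $Z_t\le2Z_{t-1}$,

$$Z_t^2-Z_{t-1}^2\le3Z_{t-1}(Z_t-Z_{t-1})\le6Z_T\ell_t''+6\log|\Pi|\,(\ell_t')^2/p.$$

Sum over $t$ and solve the quadratic inequality for $Z_T$. □

*Proof of Theorem 4.2.* Let $w_t=|c_t(a_t)^2-g_*(x_t)|$. Since $(c-\sqrt g)^2\le|c^2-g|$, Lemma B.1 applies with

$$\ell_t'=\big(y_t-\sqrt{g_*(x_t)}\big)^2/\rho,\qquad\ell_t''=w_t/\rho.$$

By (3.1), $\mathbb E\sum_t(\ell_t')^2/p_t(a_t)\le16\rho^{-2}\,\mathbb E\Gamma_{\rm all}$.

Define the surrogate mean

$$r_t(a)=f_t(z_t,a)+\frac{c_t(a)^2-g_*(z_t,a)}{2c_t(a)}.$$

We have $p_t(\pi(z_t))>0$. Hence, by (4.1), the left side of Lemma B.1 has expectation $\mathbb E\sum_t[r_t(\pi(z_t))-r_t(a_t)]$.

At the played action, $r_t-f_t\le w_t/(2\rho)$. At every action, $r_t-f_t\ge-1/(2\rho)$ always, and $r_t-f_t\ge0$ when the sets are valid. Validity fails with probability at most $1/T$. Jensen's inequality now gives

$$\mathbb E\,\mathrm{Regret}(\pi)\le\frac1\rho\Big(3+13\,\mathbb E\sum_tw_t+20\sqrt{\log|\Pi|\,\mathbb E\Gamma_{\rm all}}\Big).$$

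Clipping only moves $c_t^2$ toward $g_*$, so $\sum_tw_t\le W_{\mathcal G}+1$. Apply Lemma 4.1, using $W_{\mathcal G}\le T$ on its failure event. If $g_*$ is known, then $W_{\mathcal G}=0$. □

*Proof of Theorem 5.2.* On the event of Lemma 5.1 we have $U_t\ge f_*$, because $\sqrt{g_*}\ge f_*$. So the regret is at most $\sum_t(U_t-f_*)(x_t)$.

The first branch of (5.1) bounds this sum by $W_{\mathcal F}+1$. That gives the bounds $\mathcal B_{\mathcal F}$, $\mathcal R$ and $\mathcal R_\times$.

For the second branch, any $\bar g\ge g_*\ge\rho^2$ satisfies

$$\sqrt{\bar g}-f_*\le\frac{\bar g-f_*^2}{\rho}=\frac{\bar g-g_*+\sigma_t^2}{\rho}.$$

The regret is therefore at most $(W_{\mathcal G}+1+\Lambda)/\rho$. Finally, $\mathcal B_{\mathcal G}\lesssim\Lambda+d_{\mathcal G}L_{\mathcal G}$. □

## C PROOFS OF THEOREMS 4.3 AND 4.4

**A Family of Laws** For $|u|\le\sigma/4$ and $|u-v|\le\sigma^2/4$, let $\nu(u,v)$ be the law of $\frac12+\sigma\xi$, where $\xi\in\{-1,0,1\}$ and

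$$\mathbb E\xi=\frac u\sigma,\qquad\mathbb E\xi^2=\frac12+\frac{v-u}{\sigma^2}.$$

Its mean is $\frac12+u$ and its second moment is $\frac14+\frac{\sigma^2}2+v$. Its fourth central moment is at most $4\sigma^4$. Computing the $\chi^2$-divergence gives

$$\mathrm{KL}\big(\nu(u,v)\,\|\,\nu(0,0)\big)\le\frac{2u^2}{\sigma^2}+\frac{4(u-v)^2}{\sigma^4}.\tag{C.1}$$

*Proof of Theorem 4.3(a).* We use Theorem 5.1 of Auer et al. (2002), in the form established by its proof. For $n\ge A$, there is a prior on Bernoulli $A$-armed bandits under which every learner has expected pseudo-regret at least $\sqrt{An}/20$ over $n$ rounds.

Place independent copies in $m$ contexts, each shown for at least $\lfloor T/m\rfloor$ rounds. Let $\Pi$ consist of all $A^m$ policies. Replace each Bernoulli outcome $B$ by a draw from $\nu(B\sigma^2/4,0)$.

All second moments now equal $\frac14+\frac{\sigma^2}2$, and every gap is multiplied by $\sigma^2/4$. A Bernoulli learner can simulate this replacement. The regret is thus at least

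$$\frac{\sigma^2}{80}\,m\sqrt{A\lfloor T/m\rfloor}\ge\frac{\sigma^2}{120}\sqrt{ATm}.\qquad\square$$

The next two lower bounds show contexts $1,\dots,n$ in consecutive blocks of equal length. There is a safe action and a risky action. The class $\Pi$ contains the always-safe policy and, for each $i$, the policy that is risky only in context $i$.

*Proof of Theorem 4.3(b).* Let $\epsilon=n^{-1/2}$. The safe action pays $\epsilon/2$. In environment $0$, the risky action pays $0$. In environment $i$, it pays $\epsilon$ in context $i$ and is Bernoulli$(\epsilon^2)$ elsewhere.

The environments $i\ge1$ share one second-moment function, so $|\mathcal G|=2$. Their total variance is at most $T\epsilon^2=n^2$.

Let $J$ count the risky plays in environment $0$. If $\mathbb EJ\ge n/8$, the regret there is at least $\sqrt n/16$.

Otherwise some context $i$ receives a risky play with probability at most $1/8$. Couple environments $0$ and $i$ until such a play or a Bernoulli success occurs. This happens with probability at most $1/8+\epsilon^2\mathbb EJ\le1/4$. The regret in environment $i$ is therefore at least $\frac34n^2\cdot\frac\epsilon2=\frac38n^{3/2}$. □

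*Proof of Theorem 4.4.* (a) Put $B=1+\max\psi''/\min\psi'$. Run Algorithm 1 with $Z_0=B$, offsets $c=\psi^{-1}(\mathbb E\psi(y))$, and losses

$$\ell=\frac{\psi(y)-\psi(c)}{\psi'(c)}-(y-c).$$

Then $c-\mathbb E\ell=f_t$. Convexity and Taylor's theorem give $0\le\ell\le B(y-c)^2$ and $0\le c-f_t\le B\sigma_t^2$. Hence $\mathbb E\ell^2\le16B^6\kappa_t$. Apply Lemma B.1 with $\ell'=\ell$ and $\ell''=0$, and take expectations.

(b) Since $\psi$ is not convex, some two-point law $\nu$ with mean $\mu$ has $c:=\psi^{-1}(\mathbb E_\nu\psi)<\mu$. Put $\Delta=(\mu-c)/2$.

The safe action pays $c+\Delta$. The risky action pays $c$, except that in environment $i\ge1$ it has law $\nu$ in context $i$. The values of $\mathbb E\psi(y)$ are the same in all environments.

Let $q_i$ be the probability of a risky play in context $i$ under environment $0$. The regret is at least $\Delta\sum_iq_i$ in environment $0$, and at least $n\Delta(1-q_i)$ in environment $i$. One of these is at least $n\Delta/2$. □

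## D PROOF OF THEOREM 5.3

Each hypothesis has a spike at one action and a faint random signature at every action. The signature keeps the Eluder dimension small.

**Lemma D.1.** Let $4\log T\le L\le d\le T$, $N=\lfloor e^L\rfloor$, $\epsilon>0$ and $\tau=\epsilon/(4\sqrt d)$. There is $S\in\{\pm1\}^{N\times N}$ such that, on the action set $[N]$ and at every scale:

- the functions $\tau S(i,\cdot)$ have Eluder dimension $O(L\log T)$;
- the functions $u_i(x)=\epsilon\mathbf 1\{x=i\}+\tau S(i,x)$ have Eluder dimension $O(d\log T)$.

*Proof.* Put $r=\lceil32L\rceil$ and draw $S$ uniformly. Consider a set of $m\ge r$ columns and a forest with $r$ edges on the rows. Call this configuration *bad* if the two rows of every edge disagree on at most $m/4$ of these columns.

The products $S(i,x)S(j,x)$ over forest edges and columns are independent fair signs. By Hoeffding's inequality, a fixed configuration is bad with probability at most $e^{-mr/8}\le e^{-4mL}$. There are at most $N^{m+2r}\le e^{3mL}$ configurations with $m$ columns. Since $\sum_{m\ge r}e^{-mL}<1$, some $S$ has no bad configuration. Fix such an $S$.

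Take an $\alpha$-independent sequence for $\{u_i\}$, with witnesses $(i_t,j_t)$. Its points are distinct, and so are its unordered witness pairs. Nonzero differences in this class have magnitude between $2\tau$ and $6\tau\sqrt d$. We may therefore assume $\tau\le\alpha<6\tau\sqrt d$.

Each earlier point outside $\{i_t,j_t\}$ at which the two signatures disagree contributes $4\tau^2$ to the sum in Definition 3.3. So they disagree on at most $9d+2\le11d$ earlier points.

Use the first $m=\lceil44d\rceil$ points as columns. The witness pairs with $t>m$ contain no forest with $r$ edges. They therefore involve fewer than $2r$ rows, and their number $n'$ is at most $2r^2$.

For $t>m$, let $b_t$ list the values $u_i(x_t)$ over these rows, and put $M_t=\alpha^2I+\sum_{m<s<t}b_sb_s^\top$. The vector $e=e_{i_t}-e_{j_t}$ satisfies

$$e^\top M_te\le3\alpha^2,\qquad\langle e,b_t\rangle^2>\alpha^2.$$

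Thus $b_t^\top M_t^{-1}b_t>1/3$, and each step multiplies the determinant by at least $4/3$. Since $|u_i|\le5\tau\sqrt d$, comparison with the trace gives

$$(4/3)^{n'}\le(1+25dn')^{2r}.$$

Hence $n'\lesssim L\log T$, and the sequence has length $O(d\log T)$.

For the signatures alone, $\alpha<2\tau$, so witnesses agree at all earlier points. The same argument applies with $m=r$. □

*Proof of Theorem 5.3.* In environment $i\in[N]$, action $x$ has law $\nu(u_i(x),v_i(x))$. The classes are

$$\mathcal F=\{\tfrac12+u_i\}_i,\qquad\mathcal G=\{\tfrac14+\tfrac{\sigma^2}2+v_i\}_i.$$

We use one of two parameter choices:

| Choice | $L$ | $v_i$ | $\epsilon$ |
|---|---|---|---|
| I | $\min(L_1,L_2)$ | $\tau S(i,\cdot)$ | $\frac18\min\{\sigma^2,\ \sigma\sqrt{dL/T}\}$ |
| II | $L_1$ | $0$ | $\frac18\min\{\sigma^2,\ \sigma^2\sqrt{dL/T}\}$ |

The laws are well defined, since $|u_i|$ and $|u_i-v_i|$ are at most $5\epsilon/4\le\sigma^2/4$. Lemma D.1 gives the stated complexities.

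In choice I, the second moment copies the signature but not the spike. This keeps $d_{\mathcal G}$ small and hides the signature from the fourth-order test.

At $x\ne i$, (C.1) bounds the divergence from $\nu(0,0)$ by $2\tau^2/\sigma^2$ in choice I and by $6\tau^2/\sigma^4$ in choice II. Both are at most $L/(100T)$.

Let $\bar p$ be the probability, for uniform $i$, that the learner ever plays $i$ in environment $i$. This probability is unchanged if the law at action $i$ is replaced by $\nu(0,0)$. After that replacement, the transcript has divergence at most $L/100$ from the reference experiment in which all laws are $\nu(0,0)$.

In the reference experiment, a uniform $i$ is played with probability at most $T/N$. Since $L\ge4\log T$, we have $\log(N/T)\ge L/2$. Data processing gives

$$\bar p\le\frac{L/100+\log2}{\log(N/T)}\le\frac12.$$

Every other action has gap at least $\epsilon-2\tau\ge\epsilon/2$. Some environment therefore has expected regret at least $T\epsilon/4$. Take whichever of the two choices has the larger $\epsilon$. □

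## E AUXILIARY LEMMAS

For $a\ge0$ and $b>0$, let $\phi_{a,b}(u)=u^2/(a+b|u|)$, with $\phi_{a,b}(0)=0$. This function increases in $|u|$ and decreases in $a$ and $b$. It also satisfies

$$\phi_{a,b}(u+u')\le2\phi_{a,b}(u)+2\phi_{a,b}(u'),\qquad\phi_{\beta a,\beta b}=\phi_{a,b}/\beta.\tag{E.1}$$

**Lemma E.1.** Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the following holds with probability at least $1-\delta$:

$$\sum_tX_t\le2\sum_tm_t+\log\tfrac1\delta,\qquad\sum_tm_t\le2\sum_tX_t+2\log\tfrac1\delta.$$

*Proof.* Conditionally on the past, $\mathbb Ee^{X_t}\le e^{2m_t}$ and $\mathbb Ee^{-X_t}\le e^{-m_t/2}$. Apply Markov's inequality to the resulting supermartingales. □

**Lemma E.2.** Let $P,Q$ be laws on a finite set, $X$ a $[0,1]$-valued function on it, and $w\in[0,1]$. With $v=\mathbb E_P(X-w)^2$,

$$\phi_{v,1}(\mathbb E_QX-\mathbb E_PX)\le16\,\mathsf H^2(P,Q).$$

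*Proof.* Write $Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)$ and sum against $X-w$. By Cauchy–Schwarz, the difference $u$ of the means satisfies $|u|\le\mathsf H^2+2\sqrt v\,\mathsf H$. So $|u|\le2\mathsf H^2$ or $|u|\le4\sqrt v\,\mathsf H$. Either case gives the claim. □

**Lemma E.3.** Let $\Delta_t=h_t-h_*$, where $h_t,h_*$ belong to a class of Eluder dimension at most $d$, and let $|\Delta_t|\le3$. Suppose $\sum_{s<t}\phi_{a_s,b}(\Delta_t(x_s))\le1$ for every $t\le T$. With $a=\sum_ta_t$,

$$\sum_t|\Delta_t(x_t)|\le1+6d+2\big(db+\sqrt{da}\big)\log(3T).$$

*Proof.* Fix $\epsilon\ge1/T$, and suppose $n\ge1$ rounds have $|\Delta_t(x_t)|>\epsilon$. At least $n/2$ of them have $a_t\le\bar a:=2a/n$.

Process these rounds in order. Put round $t$ into the first bucket $I$ with $\sum_{s\in I}\Delta_t(x_s)^2\le\epsilon^2$, opening a new bucket if there is none. Each bucket is $\epsilon$-independent and so has at most $d$ elements.

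Consider the round $t$ that opened the last bucket. Every earlier bucket contributed at least $\epsilon^2/(\bar a+b\epsilon)$ to $\sum_{s<t}\phi_{a_s,b}(\Delta_t(x_s))$. Indeed, either one of its differences is at least $\epsilon$ in magnitude, or all its denominators are at most $\bar a+b\epsilon$.

Consequently $n/2\le d(1+b/\epsilon+\bar a/\epsilon^2)$, which gives

$$n\le2d+2\big(db+\sqrt{da}\big)/\epsilon.$$

Integrate over $\epsilon\in[1/T,3]$. The range below $1/T$ contributes at most $1$. □
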